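\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\CRPS{{\rm CRPS}}
\def\E{{\mathbb E}}
\def\F{{\cal F}}
\def\R{{\cal R}}
\def\Leb{{\rm Leb}}
\newenvironment{protocol}[1]
{\par\medskip{\bf Protocol #1}\par\small\medskip\hrule\hrule\medskip}
{\par\medskip\hrule\hrule\medskip}

\title{The Price of Exact Calibration in Online Learning\\
with Continuous Ranked Probability Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner who merges the probability forecasts of $N$ experts for outcomes in $[a,b]$ and is judged by the Continuous Ranked Probability Score ($\CRPS$). The aggregating algorithm has regret at most $\frac{b-a}{2}\ln N$ in this game, but its forecasts need not be calibrated. We require them to be valid in the sense of conformal prediction: on exchangeable data, the probability integral transform must be exactly uniform at every round. We prove that the minimax regret of valid learners on arbitrary sequences of length $T\ge\log_2N$ is of order $(b-a)(\ln N+\ln T)$. For one expert it is $(\frac14+o(1))(b-a)\ln T$. The main tool is a conformal calibrator that ranks the observations by an optimal assignment. From $n-1$ observations it makes any forecaster exactly valid, and the expected $\CRPS$ grows by at most a factor $1+2/n$ and a term $(b-a)/(3n^2)$.
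\end{abstract}

\section{Introduction}

A probability forecast is expected to be accurate, and it is expected to be calibrated: the outcome should fall below its $\tau$-quantile with probability $\tau$ (see~\citealt{GBR2007}). For a distribution function $F$ and an outcome $y\in[a,b]$, accuracy is commonly measured by
$$
\CRPS(F,y)=\int_a^b(F(u)-H(u-y))^2du,
$$
where $H$ is the indicator function of $[0,\infty)$.

Each requirement can be met on its own. \citet{VT2019} proved that $\CRPS$ is mixable. Hence, on every sequence of outcomes, the aggregating algorithm (AA) of~\citet{Vovk1998} loses at most $\frac{b-a}{2}\ln N$ more than the best of $N$ experts. This was extended to other integral losses by~\citet{KVB2021} and to mixtures of experts by~\citet{Ada2026}. The conformal predictive distributions of~\citet{VSMX2019}, which V'yugin and Trunov mention among their motivations, are calibrated exactly, for every sample size and every i.i.d.\ source. We call this property validity.

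In this paper we ask whether one forecast can have both guarantees. Composing the known methods does not give this. If we calibrate first, pooling can destroy calibration (\citealt{GR2013}). If we pool first, we can apply the conformal calibrator of~\citet{VPTG2019}, which ranks the values $F_t(y_t)$. They prove its efficiency when the input is the true conditional distribution. For other inputs such recalibration can raise the expected $\CRPS$ by a constant even with unlimited data (an example is given in~\citealt{Recal2026}), and then the regret is linear.

Another line of work obtains correct long-run frequencies on arbitrary sequences by methods of regret minimization (\citealt{MKE2024}, \citealt{DGT2025}, \citealt{LDO2026}). That is a property of time averages, and it neither implies nor follows from validity at each round. We know of no earlier regret bound on arbitrary sequences for an exactly valid aggregation method.

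Let $\R(N,T)$ be the least regret that a valid learner can guarantee on all sequences of length $T$. We prove that, with an absolute constant $C$,
\begin{equation}\label{main}
\frac{b-a}{12}\ln(NT)\le\R(N,T)\le C(b-a)\ln(2NT)\quad\mbox{for }T\ge\log_2N,
\end{equation}
and that
\begin{equation}\label{main-one}
\R(1,T)=\left(\frac14+o(1)\right)(b-a)\ln T.
\end{equation}
Thus a valid learner cannot have time-independent regret, but up to a constant factor validity adds only $\ln T$ to the bound of AA. Nothing is assumed about the experts. They may be miscalibrated, discrete, or point forecasts.

In Section~\ref{sec-assign} we construct the calibrator. Exactly uniform ranks from an assignment problem that includes the test point were obtained by~\citet{Ndiaye2025} for vector-valued scores. The link between quantile regression and optimal transport is due to~\citet{CCG2016}. What is new here is an objective derived from $\CRPS$, for which the loss of the resulting forecast can be bounded. Section~\ref{sec-aggr} proves the upper bound in~(\ref{main}), and Section~\ref{sec-lower} proves the lower bounds.

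\section{Preliminaries}

\subsection{Online learning}

An affine change of the outcome multiplies all losses by the same number, so from now on $[a,b]=[0,1]$. A forecast is a non-decreasing function $F:[0,1]\to[0,1]$. As is usual for conformal predictive distributions, we do not prescribe its values at the jumps or at the endpoints. For example, the constant function $v$ is a forecast, with mass $v$ at $0$ and mass $1-v$ at $1$. We write $\ell(F,y)$ for $\CRPS(F,y)$, so that $0\le\ell\le1$.

\begin{protocol}{1}
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item The experts announce forecasts $F_{1,t},\dots,F_{N,t}$.
\item The learner announces a forecast $G_t$, possibly chosen at random.
\item The outcome $y_t\in[0,1]$ is revealed.
\end{enumerate}
\noindent{\bf ENDFOR}
\end{protocol}

The observation at round $t$ is $z_t=(F_{1,t},\dots,F_{N,t},y_t)$. The regret is
$$
R_T=\sum_{t=1}^T\ell(G_t,y_t)-\min_i\sum_{t=1}^T\ell(F_{i,t},y_t).
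$$
For a fixed sequence of observations, $\E R_T$ is its mean over the learner's randomization. All strategies are assumed measurable. We use the result of~\citet[Theorem 3]{VT2019} that AA has $R_T\le\frac12\ln N$ for every $T$ and every sequence.

\subsection{Valid forecasts}

A learner is {\it valid} if, for every $t$, the random variable $G_t(y_t)$ is uniform on $[0,1]$ whenever $z_1,\dots,z_t$ are exchangeable. This covers the usual situation in which pairs $(x_t,y_t)$ are i.i.d.\ and each expert is a fixed function of the features $x_t$. We define
$$
\R(N,T)=\inf_{\rm valid\ learners}\ \sup_{z_1,\dots,z_T}\E R_T.
$$

The {\it bag} of a sequence is the multiset of its elements. Given its bag, an exchangeable sequence is a uniformly random ordering of that bag. So validity means that $G_t(y_t)$ is uniform for a random ordering of every bag of size $t$.

It would be equivalent to require uniformity only for i.i.d.\ data, as \citet{VSMX2019} do. Indeed, under the law $\sum_{j\le t}p_j\delta_{z_j}$ the probability of $G_t(y_t)\in D$ is a homogeneous polynomial of degree $t$ in $p$. If it equals $\Leb(D)(\sum_jp_j)^t$, comparing the coefficients of $p_1\cdots p_t$ gives uniformity for a random ordering of $z_1,\dots,z_t$.

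The following backward argument is standard (see~\citealt{VGS2005}).

\begin{lemma}\label{lem-back}
Let $z_1,\dots,z_n$ be exchangeable and let $B_t$ be the bag of $z_1,\dots,z_t$. Let $A_t\ge0$ be functions of $(B_{t-1},z_t)$ with $\E[A_t\mid B_t]\le c_t$, where the $c_t$ are constants and $t$ ranges over any set of indices. Then $\E\prod_tA_t\le\prod_tc_t$. Equality holds if it holds in all the hypotheses.
\end{lemma}
{\it Proof.} Condition on $B_t,z_{t+1},\dots,z_n$. This fixes all $A_s$ with $s>t$, and $z_1,\dots,z_t$ is still a random ordering of $B_t$. So the factors can be replaced by $c_t$ one at a time, in increasing order of $t$.~QED

\subsection{$\CRPS$ loss function}

Let $\|\cdot\|$ be the norm of $L^2[0,1]$. Since $\ell(F,y)=\|F-H(\cdot-y)\|^2$, the loss is convex in $F$, and
\begin{gather}
|\ell(G,y)-\ell(F,y)|\le2\|G-F\|,\label{lip}\\
\ell\left(\tfrac{F+G}2,y\right)=\tfrac12\ell(F,y)+\tfrac12\ell(G,y)-\tfrac14\|G-F\|^2.\label{mid}
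\end{gather}
Let $Q(\tau)=\Leb\{u:F(u)<\tau\}$ be the quantile function of $F$. Let $\phi_F$ be the antiderivative of $2Q$ with $\int_0^1\phi_F=0$. Its values lie in an interval of length $2$. Define
$$
\psi_{F,y}(\tau)=(2\tau-1)y-\phi_F(\tau),\qquad 0\le\tau\le1.
$$

\begin{lemma}\label{lem-psi}
$\int_0^1\psi_{F,y}=0$ and $\max_\tau\psi_{F,y}(\tau)=\ell(F,y)$.
\end{lemma}
{\it Proof.} The first claim is clear. Write $F(u)^2=\int_0^{F(u)}2\tau\,d\tau$ and $(1-F(u))^2=\int_{F(u)}^12(1-\tau)d\tau$. Fubini's theorem gives the well-known quantile form of $\CRPS$:
\begin{align*}
\ell(F,y)&=2\int_0^1\left[\tau(y-Q(\tau))_++(1-\tau)(Q(\tau)-y)_+\right]d\tau\\
&=2\int_0^1(y-Q(\tau))_+d\tau-2\int_0^1(1-\tau)(y-Q(\tau))d\tau.
\end{align*}
Put $v(\tau)=2\int_0^\tau(y-Q)$. Since $Q$ is non-decreasing, the last line equals $\max v-\int_0^1v$. Finally, $\psi_{F,y}=v-\int_0^1v$.~QED

\section{Calibration by optimal assignment}\label{sec-assign}

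In this section each observation is a pair $(F_j,y_j)$ of one forecast and its outcome. We write $\psi_j=\psi_{F_j,y_j}$ and $\phi_j=\phi_{F_j}$.

\subsection{The assignment rule}

An assignment of $n$ pairs is a bijection $\sigma:\{1,\dots,n\}\to\{0,\dots,n-1\}$. We call $\sigma(j)$ the position of pair $j$. Put $s_k=(2k+1-n)/n$. An {\it objective} is a function of the form
\begin{equation}\label{obj}
J(\sigma)=\sum_{j=1}^ns_{\sigma(j)}y_j-c(\sigma;F_1,\dots,F_n)
\end{equation}
whose value does not change when the pairs are renumbered and each keeps its position. An objective defines the following rule.

\begin{protocol}{2}
\noindent{\bf Input:} pairs $(F_j,y_j)$ for $j<n$, and a forecast $F_n$.
\begin{enumerate}
\item Draw independently a uniform $\theta\in[0,1]$ and a uniform renumbering $\pi$ of the $n$ pairs.
\item For each $y\in[0,1]$ put $y_n=y$. Take the maximizer $\sigma$ of $J$ that is lexicographically first in the numbering $\pi$, and let $K(y)=\sigma(n)$.
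\item Output $G(y)=(K(y)+\theta)/n$.
\end{enumerate}
\end{protocol}

Let $W=\max_\sigma J(\sigma)$, and let $W^k$ be the maximum subject to $\sigma(n)=k$. The next lemma bounds the loss by the average cost of forcing the new pair into a given position.

\begin{lemma}\label{lem-rule}
The output $G$ is a forecast, and its law does not depend on the order of the first $n-1$ pairs. If the $n$ pairs are exchangeable, then $G(y_n)$ is uniform. For any fixed pairs,
\begin{equation}\label{rule}
\E\,\ell(G,y_n)\le W-\frac1n\sum_{k=0}^{n-1}W^k+\frac1{3n^2}.
\end{equation}
\end{lemma}
{\it Proof.} As functions of $y_n=y$, we have $W^k(y)=s_ky+c_k$ for some constants $c_k$, and $K(y)$ maximizes $W^k(y)$ over $k$. Adding the optimality inequalities at $y$ and $y'$ gives $(s_{K(y')}-s_{K(y)})(y'-y)\ge0$. So $G$ is non-decreasing. The order of the input is irrelevant because $\pi$ is uniform.

If the pairs are exchangeable, the renumbered sequence is independent of $\pi$. This sequence determines the chosen assignment, and the new number of pair $n$ is uniform. Hence $K(y_n)$ is uniform on $\{0,\dots,n-1\}$, and $G(y_n)$ is uniform on $[0,1]$.

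Let $\bar G=(K+\frac12)/n$. Averaging over $\theta$ turns $\ell(G,y)$ into $\ell(\bar G,y)+\frac1{12n^2}$. It remains to prove
\begin{equation}\label{rule-mid}
\ell(\bar G,y)\le W(y)-\frac1n\sum_kW^k(y)+\frac1{4n^2}.
\end{equation}
Both sides are Lipschitz in $y$. Since $\sum_ks_k=0$, both have derivative $2\bar G(y)-1=s_{K(y)}$ almost everywhere. So it suffices to take $y=0$. We have $c_k\le W(u)-s_ku$ for all $u$, and $W'=s_K$ is non-decreasing. Therefore
$$
W(0)-c_k\ge\max_{0\le u\le1}\int_0^u(s_k-s_{K(x)})dx=\int_0^1(s_k-s_{K(x)})_+dx.
$$
Also,
$$
\frac1n\sum_k(s_k-s_K)_+=\frac{(n-K)(n-K-1)}{n^2}=(1-\bar G)^2-\frac1{4n^2}.
$$
Since $\ell(\bar G,0)=\int_0^1(1-\bar G)^2$, averaging over $k$ gives~(\ref{rule-mid}).~QED

\subsection{Learning with one expert}

We first choose the objectives so that the bounds~(\ref{rule}) telescope. Let $h_T=\sum_{t=1}^T1/t$.

\begin{theorem}\label{th-one}
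Let $N=1$.

(a) There is a valid learner such that, for every $T$ and every sequence,
$$
\sum_{t=1}^T\frac t{t+1}\E\,\ell(G_t,y_t)\le\sum_{t=1}^T\ell(F_t,y_t)+\frac13.
$$

(b) For every $T$ there is a valid learner such that, for every sequence,
$$
\E R_T\le\frac14h_T+2\sqrt{h_T}+1.
$$
For both learners, the variables $G_t(y_t)$ are independent on exchangeable data.
\end{theorem}
{\it Proof.} For $u_1,\dots,u_t\in[0,1]$ define
$$
\Theta_t(u_1,\dots,u_t)=\sum_{j=1}^t\psi_j(u_j)-P_t.
$$
In case (a) we take $P_t=0$. In case (b) we take $\eta=2/\sqrt{h_T}$ and
$$
P_t=\frac1\eta\ln\Bigl(1+\exp\Bigl(-\eta\sum_{j=1}^t\phi_j(u_j)-\frac{\eta^2t}2\Bigr)\Bigr).
$$
In both cases
\begin{equation}\label{submart}
\int_0^1\Theta_t(u_1,\dots,u_t)du_t\ge\Theta_{t-1}(u_1,\dots,u_{t-1}).
\end{equation}
This follows from $\int\psi_t=0$ and, in case (b), from Jensen's inequality and Hoeffding's lemma $\int e^{-\eta\phi_t}\le e^{\eta^2/2}$.

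Let $U_{0:t}<\dots<U_{t-1:t}$ be the order statistics of $t$ independent uniform variables. At round $t$ the learner applies Protocol~2, with $n=t$ and fresh randomization, to the objective
$$
J_t(\sigma)=\frac{t+1}t\,\E\,\Theta_t(U_{\sigma(1):t},\dots,U_{\sigma(t):t}).
$$
It has the form~(\ref{obj}), because $\E(2U_{k:t}-1)=\frac t{t+1}s_k$ and $P_t$ does not involve the outcomes. Validity follows from Lemma~\ref{lem-rule}. Independence follows from Lemma~\ref{lem-back}, where $A_t$ is the probability, given the data, that $G_t(y_t)$ lies in a Borel set $D_t$.

Let $V_t=\frac t{t+1}\max_\sigma J_t(\sigma)$ and $V_0=\Theta_0$. Take an optimal assignment $\sigma$ of round $t-1$. Let $\sigma^k$ be obtained by inserting pair $t$ at position $k$ and keeping the order of the other pairs.

Draw independent uniform $\xi_1,\dots,\xi_t$. For $j<t$ let $u_j$ be the order statistic of $\xi_1,\dots,\xi_{t-1}$ with index $\sigma(j)$, and let $u_t=\xi_t$. The position $k$ of $\xi_t$ among all $t$ variables is uniform and independent of their order statistics. Given $k$, the vector $(u_j)$ therefore has the law of $(U_{\sigma^k(j):t})$. By~(\ref{submart}),
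$$
\frac t{t+1}\cdot\frac1t\sum_kJ_t(\sigma^k)=\E\,\Theta_t(u_1,\dots,u_t)\ge V_{t-1}.
$$
Since $W^k\ge J_t(\sigma^k)$, the inequality~(\ref{rule}) gives
$$
\frac t{t+1}\E\,\ell(G_t,y_t)\le V_t-V_{t-1}+\frac1{3t(t+1)}.
$$
Let $S_t$ be the sum of the left-hand sides over the first $t$ rounds. Then $S_t\le V_t+\beta$, where $\beta=\frac13-V_0$. By Lemma~\ref{lem-psi} and $P_T\ge0$, we have $V_T\le L_T:=\sum_{t\le T}\ell(F_t,y_t)$. This proves (a).

In case (b), $\beta=\frac13+\frac{\ln2}\eta$. Also $P_t\ge-\sum_j\phi_j(u_j)-\eta t/2$, so $\Theta_t\le\sum_j(2u_j-1)_++\eta t/2$ and $V_t\le(\frac14+\frac\eta2)t$. Summation by parts gives
$$
\sum_{t=1}^T\E\,\ell(G_t,y_t)=S_T+\frac{S_T}T+\sum_{t<T}\frac{S_t}{t(t+1)}
\le L_T+2\beta+\Bigl(\frac14+\frac\eta2\Bigr)h_T.
$$
Substituting the value of $\eta$ proves (b).~QED

\subsection{A bound for a single round}

With several experts, the forecaster to be calibrated changes over time and the telescoping is lost. We need a bound for each round separately.

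\begin{theorem}\label{th-batch}
For every $n$ there is an objective such that, for any exchangeable pairs $(F_j,y_j)$, $1\le j\le n$, the output of Protocol~2 has $G(y_n)$ uniform and
$$
\E\,\ell(G,y_n)\le\Bigl(1+\frac2n\Bigr)\E\,\ell(F_n,y_n)+\frac1{3n^2}
\le\E\,\ell(F_n,y_n)+\frac3n.
$$
\end{theorem}
{\it Proof.} Put $\omega_k=k(n-k)$, so that $\omega_0=\omega_n=0$. For vectors $v=(v(0),\dots,v(n-1))$ define
$$
({\cal L}v)(k)=\omega_{k+1}(v(k+1)-v(k))-\omega_k(v(k)-v(k-1)).
$$
The operator $\cal L$ is symmetric and negative semidefinite. It vanishes on constants, and ${\cal L}s=-2s$ for the vector $s=(s_k)$. Define
$$
\bar\psi_j(k)=n\int_{k/n}^{(k+1)/n}\psi_j(\tau)d\tau,\qquad
v_j=(n+2)(nI-{\cal L})^{-1}\bar\psi_j.
$$
The vector $\bar\psi_j$ has sum zero, and it equals $y_js$ plus a vector that depends only on $F_j$. The same is then true of $v_j$. So $J(\sigma)=\sum_jv_j(\sigma(j))$ is an objective, and uniformity follows from Lemma~\ref{lem-rule}.

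Condition on the bag, and number its elements $0,\dots,n-1$ by their positions in an optimal assignment. The last pair of the sequence is a uniformly chosen element $j$. Let $\sigma^{jk}$ move element $j$ to position $k$ and keep the order of the others. By~(\ref{rule}), the conditional expected loss is at most
$$
\frac1{n^2}\sum_{j,k}\bigl(W-J(\sigma^{jk})\bigr)+\frac1{3n^2}.
$$
Under $\sigma^{jk}$, an element $l\ne j$ moves one step down if $j<l\le k$, which holds for $\omega_l$ pairs $(j,k)$. It moves one step up if $k\le l<j$, which holds for $\omega_{l+1}$ pairs. Otherwise it stays in place. The moves of element $j$ itself contribute $\sum_k(v_j(j)-v_j(k))=nv_j(j)$. Hence
$$
\sum_{j,k}\bigl(W-J(\sigma^{jk})\bigr)=\sum_l\bigl(nv_l(l)-({\cal L}v_l)(l)\bigr)
=(n+2)\sum_l\bar\psi_l(l).
$$
By Lemma~\ref{lem-psi}, $\bar\psi_l(l)\le\ell(F_l,y_l)$, and the bound follows.~QED

The objectives of Theorems~\ref{th-one}(a) and~\ref{th-batch} are sums over the pairs. Once their coefficients are computed, the constants $c_k$, and so the jumps of $G$, are found by solving $n$ linear assignment problems.

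\section{Valid aggregation of probability forecasts}\label{sec-aggr}

The construction has three steps. We strengthen Theorem~\ref{th-batch} to a bound on an exponential moment. We use it to obtain a valid learner whose regret is small on all but a tiny fraction of the orderings of any bag. On the remaining orderings we switch to AA, and we cancel the resulting calibration error exactly.

\subsection{Controlling the variance}

Theorem~\ref{th-batch} allows $G$ to be far from $F_n$ and no better on average. The difference of their cumulative losses could then fluctuate like $\sqrt T$. By~(\ref{mid}), in that case the midpoint of the two forecasts is better than both. The same gain is used in the star algorithm of~\citet{Aud2007}. The midpoint need not be valid, so we calibrate it again, and we repeat this a random number of times. From now on $\lambda=1/60$.

\begin{lemma}\label{lem-close}
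For every $n$ there is a randomized rule that maps $n-1$ pairs and a forecast $F_n$ to a forecast $G$ and has the following properties. The law of $G$ does not depend on the order of the $n-1$ pairs. If all $n$ pairs are exchangeable, then $G(y_n)$ is uniform and
$$
\E\exp\bigl(\lambda(\ell(G,y_n)-\ell(F_n,y_n))\bigr)\le e^{11\lambda/n}.
$$
\end{lemma}
{\it Proof.} Shuffle the $n-1$ pairs and take disjoint blocks of sizes $m_k=\lfloor(n-1)/2^{k+1}\rfloor$, $k=0,1,\dots$. Blocks may be empty, and $m_k+1\ge n/2^{k+1}$.

We define maps $\Phi_k$ and $\Gamma_k$ from forecasts to forecasts. Let $\Phi_0(F)=F$. Let $\Gamma_k(F)$ be the output of the rule of Theorem~\ref{th-batch} on the pairs $(\Phi_k(F_j),y_j)$ of block $k$ and the forecast $\Phi_k(F)$. Its randomization is drawn once for each $k$, independently. Let $\Phi_{k+1}(F)=(F+\Gamma_k(F))/2$. The rule outputs $G=\Gamma_\kappa(F_n)$, where $\kappa$ is independent of everything else and equals $k$ with probability $p_k=\frac34\,4^{-k}$.

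Condition on the earlier blocks and their randomization. Then $\Phi_k$ is a fixed map, and the pairs of block $k$ together with pair $n$ are exchangeable. So Theorem~\ref{th-batch} applies to each $\Gamma_k$. In particular, $G(y_n)$ is uniform. Put
$$
r_k=\E[\ell(\Gamma_k(F_n),y_n)-\ell(F_n,y_n)],\qquad d_k=\E\|\Gamma_k(F_n)-F_n\|^2.
$$
By Theorem~\ref{th-batch} and~(\ref{mid}),
$$
r_0\le\frac6n,\qquad r_{k+1}\le\frac{r_k}2-\frac{d_k}4+\frac{6\cdot2^{k+1}}n.
$$
Let $r=\sum p_kr_k$ and $d=\sum p_kd_k$. Since $p_{k+1}=p_k/4$ and $\sum p_k2^k=\frac32$, we obtain $r\le r/8-d/16+9/n$. Hence $r+d/14\le11/n$. Now use~(\ref{lip}) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. The exponential moment is at most $1+\lambda(r+4\lambda d)\le1+11\lambda/n$.~QED

\subsection{Exchangeable sequences}

For a probability vector $q$ put $F_t^q=\sum_iq_iF_{i,t}$, and let
$$
\rho_i(q,z_t)=\ell(F_t^q,y_t)-\ell(F_{i,t},y_t),\qquad
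d_i(q,z_t)=\|F_t^q-F_{i,t}\|^2.
$$
We use exponential weights with a second-order correction, as in~\citet{CMS2007} and~\citet{Win2017}. Let $q_t$ be the normalization of the weights
\begin{equation}\label{weights}
w_{i,1}=\frac1N,\qquad w_{i,t+1}=w_{i,t}e^{a_{i,t}/8},\qquad
a_{i,t}=\rho_i(q_t,z_t)+\tfrac12d_i(q_t,z_t).
\end{equation}
On every sequence,
\begin{equation}\label{offset}
\sum_{t=1}^ma_{i,t}\le8\ln N\quad\mbox{for all }i\mbox{ and }m.
\end{equation}
To check this, put $x_i=\rho_i+d_i=2\langle F_t^{q_t}-H(\cdot-y_t),F_t^{q_t}-F_{i,t}\rangle$. Then $\sum_iw_{i,t}x_i=0$ and $x_i^2\le4d_i\le4$. So $a_{i,t}/8\le x_i/8-(x_i/8)^2\le\ln(1+x_i/8)$. The total weight therefore never increases, which gives~(\ref{offset}).

Divide time into epochs $I_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. For $k\ge2$ let $\bar q_k$ be the average of $q_s$ over $s\in I_{k-2}$.

\begin{protocol}{3}
\noindent{\bf FOR} $t=1,2,\dots$
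\begin{enumerate}
\item Receive the forecasts of the experts.
\item If $t\le3$, let $G_t$ be a constant drawn uniformly from $[0,1]$.

If $t\in I_k$ with $k\ge2$, apply the rule of Lemma~\ref{lem-close}, with fresh randomization, to the pairs $(F_j^{\bar q_k},y_j)$, $2^{k-1}\le j<t$, and the forecast $F_t^{\bar q_k}$. Let $G_t$ be its output.
\item Observe $y_t$ and update the weights by~(\ref{weights}).
\end{enumerate}
\noindent{\bf ENDFOR}
\end{protocol}

\begin{theorem}\label{th-exch}
The learner of Protocol~3 is valid. Let $z_1,\dots,z_n$ be exchangeable, $n\le T$ and $x>0$. With probability at least $1-2NTe^{-x}$,
$$
R_u\le3+32\ln(NT)+600x\quad\mbox{for all }u\le n.
$$
\end{theorem}
{\it Proof.} Given the observations before round $2^{k-1}$, the vector $\bar q_k$ is fixed and the later observations are exchangeable. So validity follows from Lemma~\ref{lem-close}.

For the regret we may assume that $z_1,\dots,z_n$ is a random ordering of a fixed bag. Let $\F_t$ be generated by the observations and the randomization of the first $\min(t,n)$ rounds. Fix an expert $i$ and a time $u\le n$. Let $E_k=I_k\cap[1,u]$ for $2\le k\le\log_2u$, and define
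\begin{align*}
\mu_s&=\E\bigl[\rho_i(q_s,z_s)+\tfrac14d_i(q_s,z_s)\mid\F_{s-1}\bigr],\qquad
M=\max_{0\le m\le n}\sum_{s\le m}\mu_s,\\
X_k&=\frac1{2^{k-2}}\sum_{s\in I_{k-2}}\ \sum_{t\in E_k}\bigl(\rho_i(q_s,z_t)-\mu_s\bigr),\\
Y_k&=\sum_{t\in E_k}\bigl(\ell(G_t,y_t)-\ell(F_t^{\bar q_k},y_t)\bigr).
\end{align*}
By convexity of the loss, the regret to expert $i$ at time $u$ is at most
\begin{equation}\label{split}
3+\sum_k(X_k+Y_k)+\sum_k\frac{|E_k|}{2^{k-2}}\sum_{s\in I_{k-2}}\mu_s
\le3+\sum_k(X_k+Y_k)+4M.
\end{equation}
For the last inequality, note that $|E_k|/2^{k-2}$ equals $4$ except in the last epoch, where it lies in $[0,4]$. So the sum that involves $\mu_s$ is four times a convex combination of two partial sums.

{\bf The term $M$.} By~(\ref{lip}), $\rho_i^2\le4d_i$ and $(\rho_i+d_i/2)^2\le\frac{25}4d_i$. Since $\lambda\le1/25$, the inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives
\begin{equation}\label{mgf}
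\E[e^{-\lambda a_{i,s}}\mid\F_{s-1}]\le e^{-\lambda\mu_s},\qquad
\E[e^{\lambda\rho_i(q_s,z_s)}\mid\F_{s-1}]\le e^{\lambda\mu_s}.
\end{equation}
By the first inequality, $\exp(\lambda\sum_{s\le m}(\mu_s-a_{i,s}))$ is a supermartingale. The maximal inequality and~(\ref{offset}) show that $M\le8\ln N+60x$ with probability at least $1-e^{-x}$.

{\bf The terms $X_k$.} Let $s\in I_{k-2}$ and condition on $\F_{s-1}$. Then $q_s$ is fixed, $z_s$ is uniform on the remaining bag, and $(z_t)_{t\in E_k}$ is a sample without replacement from that bag. By~\citet[Theorem 4]{Hoe1963}, the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. So the second inequality in~(\ref{mgf}) gives
$$
\E\Bigl[\exp\Bigl(\lambda\sum_{t\in E_k}(\rho_i(q_s,z_t)-\mu_s)\Bigr)\Bigm|\F_{s-1}\Bigr]\le1.
$$
Averaging over $s$ and using Jensen's inequality, we get $\E[e^{\lambda X_k}\mid\F_{2^{k-2}-1}]\le1$.

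{\bf The terms $Y_k$.} Condition on $\F_{2^{k-1}-1}$ and apply Lemma~\ref{lem-back} to the observations from round $2^{k-1}$ on. For $t\in E_k$, let $A_t$ be the mean of $\exp(\lambda(\ell(G_t,y_t)-\ell(F_t^{\bar q_k},y_t)))$ over the randomization of round $t$. Lemma~\ref{lem-close}, applied to a random ordering of each bag, allows $c_t=\exp(11\lambda/2^{k-1})$. Since $|E_k|\le2^k$, we get $\E[e^{\lambda Y_k}\mid\F_{2^{k-1}-1}]\le e^{22\lambda}$.

{\bf Summing over epochs.} Put $Z_k=X_k+Y_k-22$. By the Cauchy--Schwarz inequality, $\E[e^{\lambda Z_k/2}\mid\F_{2^{k-2}-1}]\le1$. Also, $Z_k$ is $\F_{2^{k+1}-1}$-measurable. Hence $\E\exp(\frac\lambda2\sum Z_k)\le1$ when $k$ runs over one residue class modulo $3$. By convexity, $\E\exp(\frac\lambda6\sum Z_k)\le1$ for the sum over all $k$. So $\sum_kZ_k\le360x$ with probability at least $1-e^{-x}$.

Thus, with probability at least $1-2e^{-x}$, the bound~(\ref{split}) is at most $3+22\log_2T+32\ln N+600x$. Since $22\log_2T\le32\ln T$, a union bound over $i$ and $u$ completes the proof.~QED

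\subsection{Arbitrary sequences}

Fix $T$ and put
$$
R^*=3+32\ln(NT)+600\ln(2NT^3).
$$
The {\it guarded learner} follows Protocol~3 until its regret first exceeds $R^*$. From the next round on it runs a fresh copy of AA. If AA proposes $\tilde G_t$, the guarded learner outputs $(1-\frac1T)\tilde G_t+\frac1T\theta_t$, where $\theta_t$ is a fresh uniform variable. By convexity this perturbation costs at most $1/T$ per round. So, on every sequence and at every time up to $T$, the regret of the guarded learner is at most
\begin{equation}\label{guard}
R^*+2+\tfrac12\ln N.
\end{equation}

Let $B$ be a bag of size $n\le T$. Run the guarded learner on a random ordering of $B$, and let $\nu_B$ be the law of its last forecast evaluated at the last outcome. Protocol~3 is valid, and by Theorem~\ref{th-exch} the switch occurs with probability at most $T^{-2}$. After the switch, this value has conditional density at most $T$. Therefore, for every Borel set $D\subseteq[0,1]$,
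\begin{equation}\label{almost}
\nu_B(D)\le\Leb(D)+T^{-2}\cdot T\,\Leb(D)=\Bigl(1+\frac1T\Bigr)\Leb(D).
\end{equation}
It follows that
$$
\gamma_B=(T+1)\Leb-T\nu_B
$$
is a probability measure on $[0,1]$.

To remove the remaining error we hide the first observation from the guarded learner. Its error at round $t$ then depends on only $t-1$ observations, so it can be estimated without bias before that round begins.

\begin{protocol}{4}
\noindent At round $1$ output a constant drawn uniformly from $[0,1]$.

\noindent{\bf FOR} $t=2,\dots,T$
\begin{enumerate}
\item Receive the forecasts of the experts. Compute the forecast $G_t'$ of the guarded learner, which is run on $z_2,z_3,\dots$.
\item With probability $\frac T{T+1}$ output $G_t=G_t'$. Otherwise output a constant drawn from $\gamma_B$, where $B$ is the bag of $z_1,\dots,z_{t-1}$.
\item Observe $y_t$ and pass it to the guarded learner, which computes its regret from its own forecasts $G_t'$.
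\end{enumerate}
\noindent{\bf ENDFOR}
\end{protocol}

\begin{theorem}\label{th-main}
The learner of Protocol~4 is valid. For every sequence and every $u\le T$,
$$
\E R_u\le R^*+\tfrac12\ln N+4\le2000\ln(2NT).
$$
\end{theorem}
{\it Proof.} Round $1$ is clearly valid. Let $t\ge2$ and let $z_1,\dots,z_t$ be exchangeable. Let $B$ be the bag of $z_1,\dots,z_{t-1}$ and $B'$ the bag of $z_2,\dots,z_t$. The law of $G_t(y_t)$ is
$$
\frac T{T+1}\E\,\nu_{B'}+\frac1{T+1}\E\,\gamma_B
=\Leb+\frac T{T+1}\bigl(\E\,\nu_{B'}-\E\,\nu_B\bigr).
$$
This equals $\Leb$, because $B$ and $B'$ have the same distribution.

The first round adds at most $1$ to the bound~(\ref{guard}). So does each round in which $\gamma_B$ is used, and the expected number of such rounds is less than $1$.~QED

The horizon need not be known. Restart Protocol~4 on consecutive blocks of lengths $(2N)^{2^j}$, $j=0,1,\dots$. Restarts at fixed times preserve validity, and the bounds for the blocks sum to $O(\ln(2NT))$ at every time $T$.

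\section{Lower bounds}\label{sec-lower}

A valid learner must pay even when an expert announces the true distribution.

\begin{theorem}\label{th-lower}
Let $F$ have a continuous positive density on $[0,1]$. Suppose that all experts always announce $F$ and that the outcomes are i.i.d.\ with distribution function $F$. There are numbers $\varepsilon_t\to0$, depending only on $F$, such that every valid learner satisfies
$$
\E\,\ell(G_t,y_t)\ge\Bigl(1+\frac{1-\varepsilon_t}t\Bigr)\E\,\ell(F,y_t).
$$
For the uniform distribution one can take $\varepsilon_t=0$.
\end{theorem}
{\it Proof.} Let $w$ be the derivative of $F^{-1}$. It is continuous and positive on $[0,1]$, and
$$
\E\,\ell(F,y_t)=\int_0^1F(1-F)=\int_0^1u(1-u)w(u)du.
$$
Put $U=F(y_t)$ and $V=G_t(y_t)$. Since $y_t$ is independent of $G_t$, the excess loss is
$$
\Delta_t:=\E\,\ell(G_t,y_t)-\E\,\ell(F,y_t)=\E\|G_t-F\|^2=\E[w(U)(V-U)^2].
$$

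Fix $\varepsilon>0$. Choose $\delta>0$ such that $w(\tau)\le(1+\varepsilon)w(u)$ whenever $|\tau-u|\le\delta$. Let $\chi(x)$ be $x$ clipped to $[-\delta',\delta']$, where $\delta'=\delta\min w/\max w$. Then $w(\tau)|\chi(\tau-u)|\le(1+\varepsilon)w(u)|\tau-u|$ for all $\tau$ and $u$. Hence
$$
0\le c(u,v):=2\int_u^vw(\tau)\chi(\tau-u)d\tau\le(1+\varepsilon)w(u)(v-u)^2.
$$

Let $V^*=(K+\theta)/t$, where $K=\#\{j<t:y_j<y_t\}$ and $\theta$ is an independent uniform variable. Condition on the bag of outcomes. Both $V$ and $V^*$ remain uniform, the former by validity. The event $V^*>\tau$ collects the largest values of $U$, and $\chi(\tau-U)$ is non-increasing in $U$. So this event minimizes $\E[\chi(\tau-U)1_A]$ among all events $A$ of conditional probability $1-\tau$. Since
$$
c(u,v)=c(u,0)+2\int_0^1w(\tau)\chi(\tau-u)1_{\{v>\tau\}}d\tau,
$$
we obtain
$$
(1+\varepsilon)\Delta_t\ge\E\,c(U,V)\ge\E\,c(U,V^*).
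$$
The right-hand side does not depend on the learner. Given $U=u$, the variable $K$ is binomial with parameters $t-1$ and $u$. So $t\,c(u,V^*)$ converges in distribution to $w(u)Z^2$, where $Z$ is centered normal with variance $u(1-u)$. By Fatou's lemma,
$$
\liminf_{t\to\infty}t\,\E\,c(U,V^*)\ge\int_0^1u(1-u)w(u)du.
$$
Since $\varepsilon$ is arbitrary, the first claim follows.

For the uniform distribution, $w=1$ and no clipping is needed. Then
$$
\Delta_t\ge\E(V^*-U)^2
=\frac1{t^2}\int_0^1\Bigl[(t-1)u(1-u)+\frac1{12}+\Bigl(u-\frac12\Bigr)^2\Bigr]du=\frac1{6t},
$$
while $\E\,\ell(F,y_t)=\frac16$.~QED

So the factor $1+1/t$ in Theorem~\ref{th-one}(a) is the right one, and the term $2/n$ in Theorem~\ref{th-batch} is optimal up to a factor of two.

\begin{corollary}
The bounds~(\ref{main}) and~(\ref{main-one}) hold.
\end{corollary}
{\it Proof.} The upper bounds are Theorems~\ref{th-main} and~\ref{th-one}(b).

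The worst-case regret is at least the mean regret on a random sequence. Summing Theorem~\ref{th-lower} over $t$ gives
$$
\R(N,T)\ge\frac{h_T}6,\qquad
\liminf_{T\to\infty}\frac{\R(1,T)}{\ln T}\ge\int_0^1F(1-F).
$$
The integral tends to $\frac14$ as $F$ concentrates half of its mass near each endpoint. This proves~(\ref{main-one}).

The dependence on $N$ follows from a standard argument. Let the first $m=\lfloor\log_2N\rfloor$ outcomes be independent fair bits, and let each of the $2^m$ possible sequences be predicted without loss by some expert. Afterwards let all experts be perfect. Any learner has expected regret at least $m/4\ge\frac16\ln N$. Hence $\R(N,T)\ge\frac16\max(\ln N,\ln T)\ge\frac1{12}\ln(NT)$.~QED

\section{Conclusion}

We have determined, up to an absolute constant, the regret of aggregating probability forecasts under $\CRPS$ when the result must be exactly valid. For one expert we have also found the leading constant. The upper bounds rest on one identity: $\CRPS$ is the maximum of the mean-zero function $\psi_{F,y}$. Because of it, an assignment that makes the ranks uniform also controls the loss.

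Three questions remain open. First, the constant in Theorem~\ref{th-main} is large, and we do not know whether the coefficient $\frac14$ persists for $N\ge2$. Second, the values $G_t(y_t)$ are independent in Theorem~\ref{th-one}, whereas for Protocol~4 we prove only that each of them is uniform. Third, we have no efficient way to sample from $\gamma_B$, which is an average over all orderings of a bag, or to maximize the objective of Theorem~\ref{th-one}(b). The guarded learner needs only linear assignment problems and has regret at most~(\ref{guard}), but it is valid only up to the factor $1+1/T$ in~(\ref{almost}).

\end{document}
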